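# A Fixed Point Proof of the Lipschitz Modulus Formula for Fully Perturbed Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note concerns the argmin mapping of a linear program with finitely many inequality constraints, all of whose coefficients may be perturbed. Cánovas, Parra and Toledo characterized the Aubin property of this mapping and, when it holds, computed the Lipschitz modulus with respect to a maximum norm on the data. We give a short proof of both theorems, using only textbook linear programming and the contraction principle. No calmness modulus is involved, and the corresponding results for canonical perturbations are proved along the way rather than assumed.

**Key words:** *linear programming, argmin mapping, Aubin property, Lipschitz modulus, contraction principle*

**Mathematics Subject Classification:** *90C31, 49J53, 49K40, 90C05.*

## 1 Introduction

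The aim of this note is to give an elementary proof of the main theorem of Cánovas, Parra and Toledo [9, Thm. 4.1]. Let $\mathcal S$ be the argmin mapping of the problem $\min\{c'x \mid Ax\le b\}$ under *full* perturbations, that is, of $c$, $A$ and $b$. Let $\mathcal S_{\bar A}$ be its restriction to *canonical* perturbations, in which $A=\bar A$ is fixed. With the norm (2.2) on the data, the theorem says that if $\mathcal S$ has the Aubin property at a nominal pair $(\bar p,\bar x)$, then
$$\operatorname{lip}\mathcal S(\bar p,\bar x)=(\|\bar x\|+1)\operatorname{lip}\mathcal S_{\bar A}((\bar c,\bar b),\bar x),$$
and it expresses both moduli through the optimal bases of the nominal problem.

The proof in [9], the only earlier one known to us, rests on several substantial results:

- the characterization of the Aubin property [7] and the modulus formula [5] for canonical perturbations;
- a bound on the calmness modulus of $\mathcal S$ [6] and the exact calmness modulus of the feasible set mapping [8];
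- Li's theorem on passing from upper Lipschitz to Lipschitz continuity [12];
- a single-valuedness theorem of Klatte and Kummer [11, Cor. 4.7].

None of these, and no lemma of [9], is used here. We observe instead that, under the Aubin property, the solution of a nearby problem is the fixed point of a contraction,
$$x=s\big(b-(A-\bar A)x\big),$$
where $s$ is a piecewise linear map built from the nominal data. This equation gives the existence of the perturbed solution and the sharp Lipschitz estimate together, with no subsequence arguments. The opposite inequality is checked on one explicit family of perturbations.

Section 2 fixes the setting and lists the three facts from linear programming that we take for granted. Section 3 derives the fixed point equation and the characterization of the Aubin property of [9, Thm. 3.5]. Section 4 proves the modulus formula (Theorem 4.1) and closes with an example.

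The devices we use have known sources, and our contribution is to combine them into a direct proof. Treating a change of the matrix as a change of the right-hand side goes back at least to Robinson [13]. The contraction step follows the pattern of his implicit function theorem [14]; see also [10]. The decomposition of the space of right-hand sides by optimal bases is classical [17]. So is the subdivision of a segment in Lemma 3.2; see [15] and, for argmin mappings, [2]. Relaxing the constraints outside a Karush–Kuhn–Tucker (KKT) set of indices is done in [9] and [4, Prop. 4], and tilting the objective to exclude multiple solutions is the idea behind [11, Cor. 4.7]. The rank-one perturbation in Section 4 is essentially that of [9], applied along an explicit ray instead of a sequence supplied by a calmness theorem.

Among later works, [2] computes the global Lipschitz constant of the argmin mapping for a fixed matrix, and [4] extends the formula of [5] to canonically perturbed convex quadratic programs. Full perturbations are considered in [1, 3] for a different quantity, the Lipschitz upper semicontinuity modulus.

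## 2 The Setting and Preliminaries

We describe in turn the model, the stability notions and the required background.

### 2.1 The model

Let $T=\{1,\dots,m\}$. To each parameter $p=(c,A,b)\in\mathbb R^n\times\mathbb R^{m\times n}\times\mathbb R^m$ corresponds the problem
$$\text{minimize } c'x\quad\text{subject to } Ax\le b, \tag{2.1}$$
whose set of optimal solutions is $\mathcal S(p)$. A prime denotes transposition, and $a_t'$ is the $t$-th row of $A$. For $D\subset T$, we obtain $A_D$ and $b_D$ by keeping the rows indexed by $D$. The vector $e^D\in\mathbb R^m$ equals $0$ on $D$ and $1$ outside $D$. We call $b-Ax$ the *slack* of $x$ at $p$.

The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. As in [9], parameters are measured by
$$\|p\|:=\max\{\|c\|_*,\|A\|,\|b\|_\infty\},\qquad \|A\|:=\max_{t\in T}\|a_t\|_*, \tag{2.2}$$
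so that $\|Ax\|_\infty\le\|A\|\,\|x\|$. Open balls for this norm are written $B(p,\varepsilon)$.

Throughout, $\bar p=(\bar c,\bar A,\bar b)$ and $\bar x\in\mathcal S(\bar p)$ are fixed, and $\mathcal S_{\bar A}(c,b):=\mathcal S(c,\bar A,b)$. We put
$$I:=\{t\in T\mid \bar a_t'\bar x=\bar b_t\},\qquad 
\mathcal T:=\{D\subset I\mid |D|=n,\ -\bar c\in\operatorname{cone}\{\bar a_t,\ t\in D\}\},$$
where cone denotes the convex conical hull and $\operatorname{cone}\emptyset=\{0\}$.

### 2.2 Stability notions

A multifunction $\mathcal M$ between normed spaces has the *Aubin property* at a point $(\bar y,\bar x)$ of its graph if, for some $\kappa\ge0$ and some open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,
$$d(x,\mathcal M(\tilde y))\le\kappa\|y-\tilde y\|\quad\text{for all } y,\tilde y\in V,\ x\in\mathcal M(y)\cap U.$$
Here $d(x,\emptyset)=+\infty$. The infimum of such $\kappa$ is the *Lipschitz modulus* $\operatorname{lip}\mathcal M(\bar y,\bar x)$.

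We call $\mathcal M$ *strongly Lipschitz stable* at $(\bar y,\bar x)$ if $\mathcal M(y)=\{x(y)\}$ near $\bar y$ for a Lipschitz function $x(\cdot)$. In that case
$$\operatorname{lip}\mathcal M(\bar y,\bar x)=\limsup_{y,\tilde y\to\bar y,\ y\ne\tilde y}\frac{\|x(y)-x(\tilde y)\|}{\|y-\tilde y\|}. \tag{2.3}$$
Finally, $\mathcal M$ is *Hausdorff lower semicontinuous* (H-lsc) at $y$ if $\sup_{x\in\mathcal M(y)}d(x,\mathcal M(\tilde y))\to0$ as $\tilde y\to y$.

### 2.3 Background on linear optimization

The following facts are standard; see, e.g., [16, Ch. 7].

**Proposition 2.1.**

(i) *A feasible linear program whose objective is bounded below on the feasible set has an optimal solution.*

(ii) (KKT) *A feasible point $x$ of (2.1) is optimal if and only if $-c\in\operatorname{cone}\{a_t\mid a_t'x=b_t\}$.*

(iii) (Carathéodory) *Each element of a finitely generated cone is a combination, with positive coefficients, of a possibly empty linearly independent family of the generators.*

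Following [7], we say that the *Nürnberger condition* (NC) holds at $(\bar p,\bar x)$ if:

- some $\hat x$ (a *Slater point*) satisfies $\bar a_t'\hat x<\bar b_t$ for all $t\in T$; and
- every $D\subset I$ with $-\bar c\in\operatorname{cone}\{\bar a_t,\ t\in D\}$ has at least $n$ elements.

## 3 Characterization of the Aubin Property by a Fixed Point Equation

The first lemma allows us to recognize optimal solutions from their slacks alone.

**Lemma 3.1.** *Assume NC. Then $\mathcal T\neq\emptyset$, and $\bar A_D$ is nonsingular for each $D\in\mathcal T$. Moreover, there is $\varepsilon_0>0$ with the following property. Let $\|c-\bar c\|_*<\varepsilon_0$, $\|A-\bar A\|<\varepsilon_0$, $b\in\mathbb R^m$ and $D\in\mathcal T$. If $A_Dx=b_D$, then $x$ is the only minimizer of $c'y$ subject to $A_Dy\le b_D$. In particular,*
$$Ax\le b,\quad A_Dx=b_D\quad\Longrightarrow\quad\mathcal S(c,A,b)=\{x\}. \tag{3.1}$$

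*Proof.* Proposition 2.1(ii)–(iii) at $\bar x$, together with NC, gives $\mathcal T\ne\emptyset$. Let $D\in\mathcal T$. By Carathéodory's theorem, $-\bar c$ is a positive combination of a linearly independent subfamily of $(\bar a_t)_{t\in D}$. By NC, this subfamily is the whole family. Thus, for $(c,A)=(\bar c,\bar A)$, the matrix $A_D$ is nonsingular and all entries of $\lambda:=-(A_D')^{-1}c$ are positive. By continuity, both properties persist near $(\bar c,\bar A)$, for all of the finitely many $D\in\mathcal T$.

If now $A_Dx=b_D$, $A_Dy\le b_D$ and $y\ne x$, then $b_D-A_Dy$ is nonnegative and nonzero. Hence $c'(y-x)=\lambda'(b_D-A_Dy)>0$. □

Under NC we may therefore define
$$K:=\max_{D\in\mathcal T}\|\bar A_D^{-1}\|,\qquad\text{where }\ \|\bar A_D^{-1}\|:=\max_{\|w\|_\infty=1}\|\bar A_D^{-1}w\|.$$

**Lemma 3.2.** *Assume NC. There is a $K$-Lipschitz map $s:(\mathbb R^m,\|\cdot\|_\infty)\to\mathbb R^n$ with $s(\bar b)=\bar x$ such that, for every $\beta\in\mathbb R^m$, the vector $\beta-\bar As(\beta)$ is nonnegative on $I$ and vanishes on some $D\in\mathcal T$.*

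*Proof.* Consider the problem of minimizing $\bar c'x$ subject to $\bar A_Ix\le\beta_I$. A large multiple of $\hat x-\bar x$ is feasible, since $\bar a_t'(\hat x-\bar x)<0$ for $t\in I$. The objective is bounded below, since $-\bar c\in\operatorname{cone}\{\bar a_t,\ t\in I\}$. So there is an optimal solution. By Proposition 2.1(ii)–(iii) and NC, its active indices include some $D\in\mathcal T$, and by Lemma 3.1 it is unique. Call it $s(\beta)$. The KKT condition gives $s(\bar b)=\bar x$.

It follows that $\mathbb R^m$ is covered by the closed convex sets
$$C_D:=\{\beta\mid \bar A_I\bar A_D^{-1}\beta_D\le\beta_I\},\qquad D\in\mathcal T.$$
On $C_D$ we have $s(\beta)=\bar A_D^{-1}\beta_D$ by Lemma 3.1, so $s$ is $K$-Lipschitz there. The sets $C_D$ meet any given segment in finitely many closed subsegments. Their endpoints cut the segment into consecutive pieces, each contained in a single $C_D$. Adding the estimates over these pieces shows that $s$ is $K$-Lipschitz on $\mathbb R^m$. □

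The next theorem is the central step.

**Theorem 3.3.** *Assume NC. For every sufficiently small $\varepsilon>0$ and all $p=(c,A,b)\in B(\bar p,\varepsilon)$ we have $\mathcal S(p)=\{x(p)\}$, where $x(p)$ is the unique solution of*
$$x=s\big(b-(A-\bar A)x\big). \tag{3.2}$$
*Moreover,*
$$\|x(p)-x(\tilde p)\|\le\frac{K(\|\bar x\|+1)}{(1-K\varepsilon)^2}\,\|p-\tilde p\|\qquad\text{for all } p,\tilde p\in B(\bar p,\varepsilon). \tag{3.3}$$

*Proof.* Let $\varepsilon<\min\{\varepsilon_0,1/K\}$. For $p\in B(\bar p,\varepsilon)$, the right-hand side of (3.2) is a contraction of $\mathbb R^n$ with constant $K\varepsilon$. It therefore has a unique fixed point $x(p)$, and $x(\bar p)=\bar x$.

Write $x=x(p)$ and $\tilde x=x(\tilde p)$, where $\tilde p=(\tilde c,\tilde A,\tilde b)$. The corresponding arguments of $s$ in (3.2) differ by
$$(b-\tilde b)-(A-\tilde A)\tilde x-(A-\bar A)(x-\tilde x).$$
Since $s$ is $K$-Lipschitz, we get
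$$(1-K\varepsilon)\|x-\tilde x\|\le K(\|\tilde x\|+1)\|p-\tilde p\|. \tag{3.4}$$
The case $\tilde p=\bar p$ shows that $x(p)\to\bar x$ as $p\to\bar p$, and that $\|x(p)\|+1\le(\|\bar x\|+1)/(1-K\varepsilon)$ throughout the ball. Using this bound for $\tilde x$ in (3.4) gives (3.3).

It remains to identify $\mathcal S(p)$. With $\beta:=b-(A-\bar A)x(p)$, equation (3.2) gives
$$b-Ax(p)=\beta-\bar As(\beta).$$
By Lemma 3.2, this slack is nonnegative on $I$ and vanishes on some $D\in\mathcal T$. It is positive outside $I$ when $\varepsilon$ is small, because it tends to $\bar b-\bar A\bar x$ as $p\to\bar p$. Now (3.1) yields $\mathcal S(p)=\{x(p)\}$. □

**Theorem 3.4.** *For $\bar x\in\mathcal S(\bar p)$, the following are equivalent:*

(i) *$\mathcal S$ has the Aubin property at $(\bar p,\bar x)$;*

(ii) *$\mathcal S$ is strongly Lipschitz stable at $(\bar p,\bar x)$;*

(iii) *$\mathcal S_{\bar A}$ has the Aubin property at $((\bar c,\bar b),\bar x)$;*

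(iv) *NC holds at $(\bar p,\bar x)$;*

(v) *$\mathcal S$ is H-lsc at every point of a neighborhood of $\bar p$.*

*Proof.* Theorem 3.3 gives (iv)⇒(ii). The implications (ii)⇒(i)⇒(iii) and (ii)⇒(v) are immediate. We show that each of (iii) and (v) implies (iv). Either condition provides a neighborhood $V$ of $(\bar c,\bar b)$ such that
$$y\in V,\quad \bar x\in\mathcal S_{\bar A}(y)\quad\Longrightarrow\quad\lim_{\tilde y\to y}d(\bar x,\mathcal S_{\bar A}(\tilde y))=0. \tag{3.5}$$
Taking $y=(\bar c,\bar b)$, we see that the problem stays feasible when all entries of $\bar b$ are slightly decreased. Hence there is a Slater point.

Suppose that $-\bar c\in\operatorname{cone}\{\bar a_t,\ t\in D\}$ for some $D\subset I$ with $|D|<n$. Choose $\rho>0$ such that $b:=\bar b+\rho e^D$ satisfies $(\bar c,b)\in V$. Choose $h\ne0$ with $\bar A_Dh=0$ and $\|\bar Ah\|_\infty\le\rho$. Both $\bar x$ and $z:=\bar x+h$ satisfy $\bar Ax\le b$ with equality on $D$, so both belong to $\mathcal S_{\bar A}(\bar c,b)$ by the KKT condition.

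For any $\eta>0$ and any $x\in\mathcal S_{\bar A}(\bar c-\eta h,b)$, the optimality of $x$ and of $z$ gives
$$\eta\,h'(x-z)\ge\bar c'(x-z)\ge0.$$
Thus $h'(x-\bar x)\ge h'h$. Consequently $d(\bar x,\mathcal S_{\bar A}(\bar c-\eta h,b))\ge h'h/\|h\|_*>0$ for every $\eta>0$, contradicting (3.5). □

## 4 The Exact Lipschitz Modulus

We can now prove [9, Thm. 4.1], together with the formula of [5] for canonical perturbations of finitely many constraints.

**Theorem 4.1.** *Suppose that $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$. Then $\operatorname{lip}\mathcal S_{\bar A}((\bar c,\bar b),\bar x)=K$ and*
$$\operatorname{lip}\mathcal S(\bar p,\bar x)=(\|\bar x\|+1)K=\max_{D\in\mathcal T}\frac{\|\bar x\|+1}{d_*(0,\operatorname{bd}\operatorname{conv}\{\pm\bar a_t,\ t\in D\})}.$$

*Proof.* NC holds by Theorem 3.4.

*Upper bounds.* Letting $\varepsilon\downarrow0$ in (3.3) gives $\operatorname{lip}\mathcal S(\bar p,\bar x)\le(\|\bar x\|+1)K$. For $A=\bar A$, equation (3.2) reads $x(p)=s(b)$, so $\operatorname{lip}\mathcal S_{\bar A}((\bar c,\bar b),\bar x)\le K$.

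*Lower bounds.* By the definition of $K$, there are $D\in\mathcal T$ and $h\in\mathbb R^n$ with $\|\bar A_Dh\|_\infty=1$ and $\|h\|=K$. Let $w\in\mathbb R^m$ equal $\bar Ah$ on $D$ and $0$ elsewhere, and put $M:=\|\bar Ah\|_\infty$. Fix $u\in\mathbb R^n$ with $\|u\|_*\le1$ and $u'\bar x\ge0$. For small $\tau>0$ define
$$x_\tau:=\bar x+\tau h,\qquad\sigma_\tau:=\frac{\tau}{1+u'x_\tau}>0,$$
$$p_\tau:=(\bar c,\bar A,\bar b+\tau Me^D),\qquad q_\tau:=p_\tau+\sigma_\tau\,(0,-wu',w).$$
Then $\|q_\tau-p_\tau\|=\sigma_\tau$, and both parameters tend to $\bar p$ as $\tau\downarrow0$. The slack of $\bar x$ at $p_\tau$ and the slack of $x_\tau$ at $q_\tau$ are, respectively,
$$(\bar b-\bar A\bar x)+\tau Me^D\qquad\text{and}\qquad(\bar b-\bar A\bar x)+\tau(Me^D+w-\bar Ah). \tag{4.1}$$
Both are nonnegative and vanish on $D$. By (3.1), $\mathcal S(p_\tau)=\{\bar x\}$ and $\mathcal S(q_\tau)=\{x_\tau\}$ for small $\tau$. The corresponding quotient in (2.3) is
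$$\frac{\|x_\tau-\bar x\|}{\|q_\tau-p_\tau\|}=K(1+u'x_\tau)\longrightarrow K(1+u'\bar x). \tag{4.2}$$
Choosing $u$ with $u'\bar x=\|\bar x\|$ gives $\operatorname{lip}\mathcal S(\bar p,\bar x)\ge(\|\bar x\|+1)K$. Choosing $u=0$ leaves the matrix unperturbed and gives $\operatorname{lip}\mathcal S_{\bar A}((\bar c,\bar b),\bar x)\ge K$.

*The geometric expression.* For $D\in\mathcal T$, the polytope $Q:=\operatorname{conv}\{\pm\bar a_t,\ t\in D\}$ has $0$ in its interior. Hence $d_*(0,\operatorname{bd}Q)$ is the largest $\rho$ for which $\{v\mid\|v\|_*\le\rho\}\subset Q$. In terms of support functions, this inclusion says that $\rho\|y\|\le\|\bar A_Dy\|_\infty$ for all $y\in\mathbb R^n$. Therefore $d_*(0,\operatorname{bd}Q)=1/\|\bar A_D^{-1}\|$. □

**Remark 4.2.** The characterization in [9, Thm. 3.5] consists of (i)–(iv) of Theorem 3.4 and two quantitative conditions. These involve
$$\bar\delta:=\min_{D\in\mathcal T}d_*(0,\operatorname{bd}\operatorname{conv}\{\pm\bar a_t,\ t\in D\}),\qquad\lambda_\alpha:=\frac{\|\bar x\|+1+\alpha}{\bar\delta-\alpha},$$
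where it is understood that $\bar\delta$ is defined and positive and that $0<\alpha<\bar\delta$. For each such $\alpha$, on some ball around $\bar p$, the first condition requires $\mathcal S$ to be H-lsc and locally upper Lipschitz with constant $\lambda_\alpha$. The second requires it to be $\lambda_\alpha$-Lipschitz in the Hausdorff distance.

Each of them implies (v) of Theorem 3.4. Conversely, NC gives $\bar\delta=1/K$, hence $\lambda_\alpha>K(\|\bar x\|+1)$, and both follow from (3.3) with $\varepsilon$ small. So all the equivalences of that theorem are recovered.

We end by running the construction of Theorem 4.1 on the data of [9, Example 4.2].

**Example 4.3.** In Euclidean $\mathbb R^2$, let
$$\bar c=\begin{pmatrix}1\\ 1/3\end{pmatrix},\qquad \bar A=\begin{pmatrix}-1&0\\-1&-1/2\\-1&-1\\-1&1\end{pmatrix},\qquad \bar x=\begin{pmatrix}2\\1\end{pmatrix},\qquad\bar b=\bar A\bar x.$$
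NC holds, and $\mathcal T$ consists of $\{1,2\}$, $\{1,3\}$, $\{2,4\}$ and $\{3,4\}$. The respective norms $\|\bar A_D^{-1}\|$ are $\sqrt{17}$, $\sqrt5$, $\sqrt{17}/3$ and $1$.

Take $D=\{1,2\}$, $h=(1,-4)'$ and $u=\bar x/\sqrt5$. Then $\bar Ah=(-1,1,3,-5)'$, $w=(-1,1,0,0)'$ and $M=5$. The slacks (4.1) are $\tau(0,0,5,5)'$ and $\tau(0,0,2,10)'$. The quotient (4.2) equals $\sqrt{17}\,(1+\sqrt5-2\tau/\sqrt5)$, which tends to $\operatorname{lip}\mathcal S(\bar p,\bar x)=\sqrt{17}\,(1+\sqrt5)$.

## References

[1] J. Camacho, Bridging local and semilocal stability: A topological approach, arXiv:2603.10542 (2026).

[2] J. Camacho, M.J. Cánovas, H. Gfrerer and J. Parra, Hoffman constant of the argmin mapping in linear optimization, arXiv:2307.01034 (2023).

[3] J. Camacho, M.J. Cánovas, H. Gfrerer and J. Parra, Lipschitz upper semicontinuity of linear inequality systems under full perturbations, arXiv:2505.02575 (2025).

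[4] M.J. Cánovas, M. Fukushima and J. Parra, Lipschitz modulus of the argmin mapping in convex quadratic optimization, arXiv:2511.11455 (2025).

[5] M.J. Cánovas, F.J. Gómez-Senent and J. Parra, On the Lipschitz modulus of the argmin mapping in linear semi-infinite optimization, *Set-Valued Anal.* 16 (2008) 511–538.

[6] M.J. Cánovas, A. Hantoute, J. Parra and F.J. Toledo, Calmness modulus of fully perturbed linear programs, *Math. Program. Ser. A* 158 (2016) 267–290.

[7] M.J. Cánovas, D. Klatte, M.A. López and J. Parra, Metric regularity in convex semi-infinite optimization under canonical perturbations, *SIAM J. Optim.* 18 (2007) 717–732.

[8] M.J. Cánovas, M.A. López, J. Parra and F.J. Toledo, Calmness of the feasible set mapping for linear inequality systems, *Set-Valued Var. Anal.* 22 (2014) 375–389.

[9] M.J. Cánovas, J. Parra and F.J. Toledo, Lipschitz modulus of fully perturbed linear programs, *Pac. J. Optim.* 14 (2018) 381–398.

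[10] A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings: A View from Variational Analysis*, Springer, New York, 2009.

[11] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization: Regularity, Calculus, Methods and Applications*, Kluwer, Dordrecht, 2002.

[12] W. Li, Sharp Lipschitz constants for basic optimal solutions and basic feasible solutions of linear programs, *SIAM J. Control Optim.* 32 (1994) 140–153.

[13] S.M. Robinson, Bounds for error in the solution set of a perturbed linear program, *Linear Algebra Appl.* 6 (1973) 69–81.

[14] S.M. Robinson, Strongly regular generalized equations, *Math. Oper. Res.* 5 (1980) 43–62.

[15] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[17] D.W. Walkup and R.J-B. Wets, Lifting projections of convex polyhedra, *Pacific J. Math.* 28 (1969) 465–475.
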